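# Antipodal fits from unwrapping of concentrated wrapped normal models for high-dimensional torus data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether concentration justifies fitting a wrapped normal model to unwrapped $p$-torus data. For every small $\sigma$ and every $p\ge\sigma^{-281}e^{\pi^2/(2\sigma^2)}$, we construct a model with marginal standard deviations at most $\sigma$ on which unwrapping reverses all the mean directions. With known scatter, every maximizer of the population classification likelihood is within $O(\sigma)$ of the antipode in every angle. With estimated scatter, the population Classification EM algorithm reaches a neighborhood of the antipode in two steps from a suitable start near the truth, and stays there. With known scatter, the true location is an unstable fixed point even when weights based on torus Pearson residuals are used. The dimension is optimal up to a power of $\sigma$: for $\sigma\le1$ and $p\le\sigma^4e^{\pi^2/(2\sigma^2)}/200$, the fit with known scatter is always exactly Fisher consistent.

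## 1 Introduction

Vectors of angles, such as the torsion angles of a protein or the wind directions at several stations, are points on a $p$-torus (Mardia and Jupp, 2000). A standard model for them is the wrapped normal (WN) distribution $P_\theta$, $\theta=(\mu,\Sigma)$. It is the law of $Y=X \bmod 2\pi$ for $X\sim N_p(\mu,\Sigma)$. If $m$ is the normal density, then $Y$ has density
$$m^\circ(y;\theta)=\sum_{j\in\mathbb Z^p}m(y+2\pi j;\theta).$$
The Classification EM (CEM) algorithm of Nodehi et al. (2021) keeps only the largest term of this sum. It *unwraps* each observation to its most likely Euclidean position and fits a normal model to the result. Saraceno et al. (2021) added robust weights to this scheme.

Agostinelli, Greco and Saraceno (2024), hereafter AGS, developed the asymptotic theory. Their Corollary 1 gives a limit with the correct location and a biased scatter matrix. They regard the bias as negligible for concentrated distributions, and a univariate calculation leads them to recommend unwrapping for $\sigma\le\pi/2$. We ask how far such a guarantee can extend in $p$.

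Earlier work points in both directions. Classification likelihood is known to be biased in mixture models (Bryant and Williamson, 1978). On the torus, however, symmetry makes the true location a stationary point. With known scatter the estimator is an intrinsic mean, and on the circle the intrinsic mean of a symmetric unimodal law is its centre (Le, 1998; Hotz and Huckemann, 2015). This settles diagonal $\Sigma$ in every dimension. Aveni, Bladt and Mukherjee (2024) treat densities on symmetric spaces that decrease with the distance from a centre, but a multivariate WN density is generally not a function of that distance. Romanov and Ordentlich (2021, 2022) describe unwrapping through Voronoi cells and note that it rarely errs when $\sigma\sqrt{\log p}$ is small. Unwrapping errors need not move the location, as the diagonal case shows.

We show that no fixed level of marginal concentration protects the location in all dimensions. In the model of Theorem 2, every angle has standard deviation at most $\sigma$ and there are no outliers. Nevertheless, the best unwrapped fit with known scatter misses every mean direction by $\pi-O(\sigma)$. CEM with estimated scatter does the same from a start near the truth. Theorem 1 gives the converse. Together they show that the first dimension $p^*(\sigma)$ at which the known-scatter fit can fail satisfies
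$$\log p^*(\sigma)=\frac{\pi^2}{2\sigma^2}+O\Big(\log\frac1\sigma\Big),\qquad\sigma\to0 .$$
We know of no earlier example of this failure with concentrated margins.

Section 2 defines the estimators and Section 3 proves the positive result. The model is built in Section 4 and its properties are derived in Section 5. One lattice estimate is proved in Appendix A.

## 2 Classification likelihood estimation

Let $X\sim N_p(\mu_0,\Sigma_0)$, $Y=X\bmod2\pi$ and $\theta_0=(\mu_0,\Sigma_0)$. Write $[x]$ for the representative of $x$ modulo $2\pi$ in $(-\pi,\pi]$, and put $Q_\Sigma(x)=x^\top\Sigma^{-1}x$. Define
$$\hat x(y;\theta)=\operatorname*{argmin}_{x\in y-\mu+2\pi\mathbb Z^p}Q_\Sigma(x),\qquad d^2(y;\theta)=Q_\Sigma(\hat x).$$
Ties have probability zero. The C-step (AGS, Appendix B) replaces $y$ by $\mu+\hat x$. The population CEM update is therefore
$$\mu^+=\mu+\mathbb E\,\hat x(Y;\theta),\qquad\Sigma^+=\operatorname{Cov}\hat x(Y;\theta).\tag{1}$$
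Its fixed points are the roots of the population estimating equations. The update never decreases the classification log-likelihood
$$L(\theta)=\mathbb E\log\max_j m(Y+2\pi j;\theta),$$
since it maximizes alternately over $j$ and over $\theta$. With known scatter, maximizing $L$ amounts to minimizing
$$F(\mu)=\mathbb E\,d^2(Y;\mu,\Sigma_0).$$

The weighted location update of AGS, with scatter $\Sigma_0$ and Pearson residuals on the torus, is
$$\mu^+=\mu+\frac{\mathbb E\{\omega(\delta^\circ)\,\hat x\}}{\mathbb E\,\omega(\delta^\circ)},\qquad\delta^\circ=\frac{\hat m^\circ(Y;\mu_0,\Sigma_0)}{\hat m^\circ(Y;\mu,\Sigma_0)}-1.\tag{2}$$
Here $\hat m^\circ$ is $m^\circ$ convolved with a fixed probability kernel. Their weights satisfy $\omega(\delta)=1+O(\delta^2)$ as $\delta\to0$, because the residual adjustment function is twice differentiable, with value $0$ and slope $1$ at the origin.

**Remark 1.** In their Section 2, AGS identify $\hat x$ with the coordinatewise residual $([y_d-\mu_d])_d$. This is correct for diagonal $\Sigma$. In general $\hat x$ ranges over a Voronoi cell that is not a cube, and our example exploits the difference.

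All these procedures are translation equivariant, so we take $\mu_0=0$ in the proofs. We write KL for Kullback–Leibler divergence, TV for total variation distance and $\Phi$ for the standard normal distribution function.

## 3 Unwrapping below the critical dimension

In this section all diagonal entries of $\Sigma_0$ are at most $\sigma^2\le1$, and $\varepsilon=p\,e^{-\pi^2/(2\sigma^2)}$.

**Lemma 1.** *The quantity $H=\mathbb E\log\{m^\circ(X;\theta_0)/m(X;\theta_0)\}$ is at most $3\varepsilon$.*

*Proof.* $H$ is the conditional entropy of the vector of wrapping coefficients given $Y$. Entropy is subadditive and conditioning reduces it, so $H$ is at most the sum of the same quantities for the $p$ margins. For a margin with density $\varphi$, the inequality $\log(1+\sum a_j)\le\sum\sqrt{a_j}$ bounds this quantity by
$$\sum_{j\ne0}\mathbb E\sqrt{\frac{\varphi(X_d+2\pi j)}{\varphi(X_d)}}\le\sum_{j\neq0}e^{-\pi^2j^2/(2\sigma^2)}\le3e^{-\pi^2/(2\sigma^2)}.\qquad\square$$

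**Theorem 1 (Fisher consistency).** *Assume that all diagonal entries of $\Sigma_0$ are at most $\sigma^2\le1$.*

*i. If (1) is started at $(\mu,\Sigma_0)$ with $Q_{\Sigma_0}(\mu-\mu_0)=\rho^2$, then every iterate $\theta$ satisfies $\mathrm{KL}(P_{\theta_0}\|P_\theta)\le3\varepsilon+\rho^2/2$.*

*ii. If $p\le\sigma^4e^{\pi^2/(2\sigma^2)}/200$, then $\mu_0$ is the only minimizer of $F$ on the torus.*

*Proof.* Part i follows from Lemma 1 and
$$\mathbb E\log m^\circ(Y;\theta)\ge L(\theta)\ge L(\mu,\Sigma_0)\ge\mathbb E\log m(X;\mu,\Sigma_0)=\mathbb E\log m^\circ(Y;\theta_0)-H-\rho^2/2 .$$

For part ii, let $\mu\in(-\pi,\pi]^p$ minimize $F$ and put $\rho^2=Q_{\Sigma_0}(\mu)$. Let KL and TV compare $P_{\theta_0}$ with $P_{(\mu,\Sigma_0)}$. The function
$$\Gamma(y)=\log m^\circ(y;\theta_0)-\log\max_jm(y+2\pi j;\theta_0)$$
is even and nonnegative, and $\mathbb E\Gamma(X)\le H$. Hence
$$\mathbb E\Gamma(X-\mu)=e^{-\rho^2/2}\,\mathbb E\{\Gamma(X)\cosh(\mu^\top\Sigma_0^{-1}X)\}\ge e^{-\rho^2/2}\,\mathbb E\Gamma(X),$$
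and so
$$0\ge\tfrac12\{F(\mu)-F(0)\}=\mathrm{KL}+\mathbb E\Gamma(X-\mu)-\mathbb E\Gamma(X)\ge\mathrm{KL}-3\varepsilon\min(1,\rho^2).$$
Pinsker's inequality gives
$$2\,\mathrm{TV}\le\sqrt{6\varepsilon}\,\min(1,\rho)\le0.18\min(1,\rho).\tag{3}$$
Comparing the means of $e^{iY_d}$ under the two laws, we get $|\mu_d|\le\pi e^{1/2}\,\mathrm{TV}\le\sigma^2$. Thus $X$ and $X+\mu$ leave the cube $(-\pi,\pi]^p$ with probabilities at most $\varepsilon$ and $e^\pi\varepsilon$, respectively.

Let $\zeta(x)=\operatorname{sign}(\mu^\top\Sigma_0^{-1}x)$, and let $\zeta^\circ$ be the periodic extension of its restriction to the cube. The difference $D=\zeta^\circ-\zeta$ is bounded by $2$ and vanishes on the cube. If $\rho>1$, this gives
$$|\mathbb ED(X+\mu)-\mathbb ED(X)|\le2(1+e^\pi)\varepsilon\le0.25 .$$
If $\rho\le1$, Cauchy–Schwarz with the normal likelihood ratio bounds the same difference by $2\{\varepsilon(e^{\rho^2}-1)\}^{1/2}\le0.25\rho$. Therefore
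$$2\,\mathrm{TV}\ge\mathbb E\zeta^\circ(X+\mu)-\mathbb E\zeta^\circ(X)\ge2\Phi(\rho)-1-0.25\min(1,\rho)\ge0.43\min(1,\rho).$$
By (3), $\rho=0$. $\square$

**Remark 2.** Part ii covers every correlation structure with $p\le5$ when $\sigma=\pi/4$, and with $p\le9\cdot10^9$ when $\sigma=\pi/8$. By part i and Pinsker's inequality, the fitted and true means of each $e^{iY_d}$ differ by at most $(6\varepsilon+\rho^2)^{1/2}$. For small $\varepsilon$ and $\rho$, CEM therefore cannot approach the antipode.

## 4 A concentrated model with ambiguous wrapping coefficients

The construction has two stages. First take a concentrated angle $X_0$ and many diffuse angles $X_0/2\pm U_r$. Each pair contributes a random amount to the C-step's preference between even and odd wrapping coefficients of $X_0$. These contributions carry almost no information, but their sum overwhelms the evidence in $X_0$. Half of the observations of $X_0$ are then moved by a full turn, which puts their average at the antipode.

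The second stage writes each diffuse angle as a sum of many concentrated angles. The main work is to show that this hardly changes the C-step.

### 4.1 The model

For small $\sigma$, set
$$\tau=\sigma^2-2\sigma^4,\qquad N=\lceil\tau^{-10}\rceil,\qquad\kappa=N^{-6},\qquad M=\lceil N^{13}e^{\pi^2/(2\tau)}\rceil .$$
From now on $\sigma$ is below a sufficiently small absolute constant, and all implied constants are absolute. A quantity is *negligible* if it is $O(M^{-A})$ for every fixed $A$, with a constant depending only on $A$. Since $\log M=O(1/\tau)$, the quantity $e^{-c/\tau^2}$ is negligible for fixed $c>0$.

Index $2N$ blocks by $b=(r,\pm)$, $1\le r\le N$. Let $\mathcal V$ be the space of vectors $x=(x_0,(x_b)_b)$, with $x_0\in\mathbb R$ and $x_b\in\mathbb R^M$, such that
$$\mathbf 1^\top x_{r+}+\mathbf 1^\top x_{r-}=x_0\qquad(1\le r\le N).$$
Let $\Lambda$ consist of the points of $\mathcal V$ whose entries lie in $2\pi\mathbb Z$.

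The *observed angles* are $x_0$ and the sums $x_0+x_{b,i}$, omitting the last entry of each block $(r,-)$. They define a linear bijection from $\mathcal V$ to $\mathbb R^{p_0}$ that maps $\Lambda$ onto $2\pi\mathbb Z^{p_0}$, where
$$p_0=1+N(2M-1)=O\big(\sigma^{-280}e^{\pi^2/(2\sigma^2)}\big).$$
We may therefore work on $\mathcal V/\Lambda$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/M$. Introduce coordinates $(x_0,u,w)$ on $\mathcal V$ by
$$x_{r\pm}=\frac{x_0/2\pm u_r}{M}\,\mathbf 1+w_{r\pm},\qquad w_b\perp\mathbf 1 .$$
The observed angles are then
$$x_0\qquad\text{and}\qquad\Big(1+\frac1{2M}\Big)x_0\pm\frac{u_r}{M}+w_{r\pm,i}.\tag{4}$$
Let $\Sigma(v,T,a)$ be the covariance under which $x_0$, the $u_r$ and the $w_b$ are uncorrelated, with variances $v$, $T$ and $a\Pi$. Its quadratic form is $x_0^2/v+|u|^2/T+\sum_b|w_b|^2/a$.

The model is the centered normal vector $X=(X_0,U,W)$ with covariance
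$$\Sigma_0=\Sigma(\tau^2,\tau^{-2},\tau).$$
By (4), each observed angle has variance at most $\tau+2\tau^2\le\sigma^2$.

### 4.2 The classification step

We allow any scatter $\Sigma(v,T,a)$ with $(v,T,a)$ in the box $\mathcal B=[\tau^2/2,\tau^{-2}]^3$.

The points of $\Lambda$ have coordinates $(2\pi k,\pi l,(2\pi\Pi z_b)_b)$. Here $k,l_1,\dots,l_N$ are integers of the same parity, and $z_{r\pm}$ is any integer vector with sum $k_{r\pm}=(k\pm l_r)/2$. The squared distance from $(s,u,w)$ to $\Lambda$ is thus
$$d^2=\min_{k,l}\Big\{q(k,l)+\frac1a\sum_bR_{k_b}(w_b)\Big\},\tag{5}$$
where
$$q(k,l)=\frac{(s-2\pi k)^2}{v}+\sum_r\frac{(u_r-\pi l_r)^2}{T},\qquad R_k(w)=\min_{z\in\mathbb Z^M,\ \mathbf 1^\top z=k}|w-2\pi\Pi z|^2 .$$
Let $(\hat k,\hat l)$ attain (5), and write $\hat x=(\hat x_0,\hat u,\hat w)$ for the residual.

The lattice contains vectors whose only nonzero coordinate is $x_0=4\pi M$, or $u_r=2\pi M$, or $w_b=2\pi(e_i-e_j)$. Hence, always,
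$$|\hat x_0|\le2\pi M,\qquad|\hat u_r|\le\pi M,\qquad|\hat w_{b,i}-\hat w_{b,j}|\le2\pi .\tag{6}$$
In particular, events of negligible probability contribute negligibly to $\mathbb Ed^2$ and to the first two moments of $\hat x$. Outside such an event, $|X_0|\le1$ and all $|U_r|\le\tau^{-2}$.

Separating the two parities, as in the coset decoders of Conway and Sloane (1982), gives
$$q^*:=\min q=\min_{j\in\{0,1\}}(A_j+B_j),\qquad A_j=\frac{\operatorname{dist}^2(s-2\pi j,4\pi\mathbb Z)}{v},\qquad B_j=\sum_r\frac{[u_r-\pi j]^2}{T}.$$

**Lemma 2.** *Let $(v,T,a)\in\mathcal B$ and $u=U-\eta$, with $\eta\in\mathbb R^N$ fixed. After $U$ is modified on an event of negligible probability, $j^*=\operatorname{argmin}_jB_j$ is a fair coin independent of $(X_0,W)$, and*
$$\Pr(|B_1-B_0|\le4\pi^2/v+1)=O(\tau).\tag{7}$$
*Moreover, uniformly in the fixed value $s$,*
$$\mathbb Eq^*=\mathbb E\min(B_0,B_1)+\{\pi^2+[s+\pi]^2+O(\tau)\}/v .\tag{8}$$

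*Proof.* By its Fourier series, the law of $[u_r]$ is within $\sum_{j\ge1}e^{-j^2/(2\tau^2)}$ of the uniform law in total variation. By coupling, we may take the $[u_r]$ independent and uniform. Then
$$B_1-B_0=\frac{2\pi}T\sum_r\Big(\frac\pi2-|[u_r]|\Big)$$
is symmetric. The Berry–Esseen theorem bounds the probability in (7) by $O(\tau^{-4}/\sqrt N)=O(\tau)$.

Since $0\le A_j\le4\pi^2/v$, the number $q^*$ differs from $A_{j^*}+B_{j^*}$ by at most $4\pi^2/v$, and only on the event in (7). Finally,
$$\frac v2(A_0+A_1)=\frac{[s]^2+(2\pi-|[s]|)^2}2=\pi^2+[s+\pi]^2.\qquad\square$$

The next lemma says that $R_k$ is almost linear in $k$, wherever the fitted location lies. Its proof is in Appendix A.

**Lemma 3.** *For each $\nu\perp\mathbf 1$ there is a number $\beta=\beta(\nu)\in[-\pi,\pi]$, with $\beta(0)=0$, having the following property. Outside an event whose probability is negligible uniformly in $\nu$, the vector $w=W_b-\nu$ satisfies*

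*a. $R_k(w)-R_0(w)+4\pi\beta k\ge-C\kappa k^2$ for all integers $k$;*

*b. $R_k(w)-R_0(w)+4\pi\beta k\le C\kappa k^2$ for $|k|\le N^4$;*

*c. for $|k|\le N^4$, $|h|\le2\pi$ and all $i$,*
$$R_k(w-h\Pi e_i)-R_k(w)\le[w_i-\beta-h]^2-[w_i-\beta]^2-2h\beta+C\kappa .$$

**Lemma 4.** *Let $(v,T,a)\in\mathcal B$, $|s|\le10$ and $|u_r|\le2\tau^{-2}$ for all $r$. Suppose each $w_b$ satisfies Lemma 3a and 3b with some $\beta_b\in[-\pi,\pi]$. Then all $|\hat k_b|\le N^4$. If also all $\beta_b=O(\kappa)$, then*
$$q(\hat k,\hat l)=q^*+O(1/N),\qquad d^2=q^*+\frac1a\sum_bR_0(w_b)+O(1/N).\tag{9}$$

*Proof.* Put $K=\sum_bk_b^2=(Nk^2+|l|^2)/2$. The definition of $q$ gives
$$k^2=O(1+\tau^{-2}q),\qquad|l|^2=O(N\tau^{-4}+\tau^{-2}q),\qquad q(0,0)=O(N\tau^{-6}).$$
Hence
$$K\le N^2(1+q),\qquad q^*\le q(0,0)\le N^2 .\tag{10}$$
Let $\hat q$ and $\hat K$ be the values at $(\hat k,\hat l)$, and compare this point with $(0,0)$ in (5). Lemma 3a and $\sum_b|k_b|\le\sqrt{2NK}$ give
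$$\hat q\le N^2+N\hat K^{1/2}+N^{-5}\hat K.$$
With (10), this yields $\hat K^{1/2}\le2N^3\le N^4$.

Now let all $\beta_b=O(\kappa)$. By Lemma 3a and $|k_b|\le k_b^2$, for every $(k,l)$,
$$\frac1a\sum_b\{R_{k_b}(w_b)-R_0(w_b)\}\ge-N^{-5}K\ge-N^{-3}(1+q).$$
At a minimizer of $q$ we have $K\le2N^4$, so Lemma 3b gives the matching upper bound there. Thus
$$\hat q-N^{-3}(1+\hat q)\le d^2-\frac1a\sum_bR_0(w_b)\le q^*+N^{-3}(1+q^*).$$
Since $q^*\le\min(\hat q,N^2)$, this proves (9). $\square$

**Lemma 5.** *Let $(v,T,a)\in\mathcal B$ and $|s|\le10$, and let $\hat x$ be the residual of $(s,U,W)$. Outside an event of negligible probability, $|\hat x_0|\le7$ and all $|\hat u_r|\le4$. If also $|[s]|\ge\tau^2$, then*
$$g(s):=\mathbb E\hat x_0=[s+\pi]+O(\tau),\qquad\operatorname{Var}\hat x_0=\pi^2+O(\tau).$$

*Proof.* Since $\beta(0)=0$, (9) holds outside an event of negligible probability. Within a parity class, the terms of $q$ are minimized separately. Each term of $\hat q$ is therefore within $O(1/N)$ of its minimum over the class of $\hat k$. This gives $\hat x_0^2\le4\pi^2+O(\tau^8)$ and $\hat u_r^2\le\pi^2+O(\tau^8)$.

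Outside the event in (7), (9) also forces $\hat k\equiv j^*\pmod 2$. The two smallest squares of elements of $s-2\pi j^*+4\pi\mathbb Z$ differ by at least $8\pi|[s]|$. If $|[s]|\ge\tau^2$, then $\hat x_0$ must be the shortest element. The shortest elements for the two parities are $[s+\pi]\pm\pi$. By Lemma 2, each is selected with probability $1/2+O(\tau)$. $\square$

## 5 Properties

### 5.1 Population behavior

Call $\mu$ *$\epsilon$-antipodal* if $|[\mu_d-\mu_{0,d}-\pi]|\le\epsilon$ for every $d=1,\dots,p$.

**Theorem 2 (Antipodal fits).** *There are absolute constants $\sigma_*,C>0$ with the following property. For every $0<\sigma\le\sigma_*$ and $p\ge\sigma^{-281}e^{\pi^2/(2\sigma^2)}$, there is a positive definite $\Sigma_0$ with diagonal entries at most $\sigma^2$ such that, for any $\mu_0$:*

*i. Every minimizer of $F$ is $C\sigma$-antipodal.*

*ii. There is a start $(\mu,\Sigma_0)$ with $Q_{\Sigma_0}(\mu-\mu_0)\le\sigma^2$ from which all iterates of (1), from the second onward, have $C\sigma^2$-antipodal location. The update (1) also has a fixed point with such a location.*

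*iii. If (1) is started exactly at $\theta_0$, the location stays at $\mu_0$, but every fitted marginal variance exceeds $9$ from the first step onward.*

*iv. The Jacobian of the weighted update (2) at $\mu_0$ has a real eigenvalue larger than $2/\sigma^2$, whatever the kernel and the bandwidth.*

*Proof.* We first take $p=p_0$ and use the model of Section 4.

*Part i.* Let $\mu=(t,\eta,\nu)$ minimize $F$. After a lattice translation, $|t|\le\pi$ and all $|\eta_r|\le\pi$. Outside an event of negligible probability, Lemmas 3 and 4 apply to $X-\mu$ with $\beta_b=\beta(\nu_b)$.

Fix $b$ and $i$, and put $V(y)=\mathbb E\{[W_{b,i}-y]^2\}$. Replace $\nu_b$ by $\nu_b+h\Pi e_i$, and bound the new distance by keeping $(\hat k,\hat l)$ in (5). This move cannot decrease $F$. Hence Lemma 3c gives, for $|h|\le2\pi$,
$$0\le V(\nu_{b,i}+\beta_b+h)-V(\nu_{b,i}+\beta_b)-2h\beta_b+O(\kappa).$$
Taking $h=\pm2\pi$ shows that $\beta_b=O(\kappa)$. Taking $h=-[\nu_{b,i}+\beta_b]$ then gives $V(\nu_{b,i}+\beta_b)\le V(0)+O(\kappa)\le2\tau$. By the triangle inequality, $|[y]|\le V(y)^{1/2}+\tau^{1/2}$. Thus
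$$[\nu_{b,i}]=O(\sigma)\qquad\text{for all }b,i.\tag{11}$$

Since all $\beta_b=O(\kappa)$, we may use (9) at every location $(t',\eta,\nu)$ with $|t'|\le\pi$. Together with (8), it gives
$$\tau^2F(t',\eta,\nu)=c(\eta,\nu)+\mathbb E\{[X_0-t'+\pi]^2\}+O(\tau),$$
where $c(\eta,\nu)$ does not depend on $t'$. At $t'=\pi$ the expectation is at most $\tau^2$. At the minimizer $t$ it is therefore $O(\tau)$, so $[t-\pi]=O(\sigma)$. By (4) and (11), every observed angle of $\mu$ equals $\pi+O(\sigma)$ modulo $2\pi$.

*An invariant family.* Let $\gamma\in\mathcal V$ have coordinates $(1,0,0)$. Apply (1) at $(t\gamma,\Sigma(v,T,a))$, with $0\le t\le5$ and $(v,T,a)\in\mathcal B$.

The lattice, the quadratic form and the law of $X-t\gamma$ are invariant under three operations: permuting the entries of one block, exchanging the blocks $(r,+)$ and $(r,-)$ for one $r$, and permuting the indices $r$. The law of $\hat x$ has the same invariances.

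The first operation makes $\hat w_b$ centered and uncorrelated with all other coordinates, with covariance proportional to $\Pi$. The second changes the sign of $\hat u_r$ and fixes $\hat x_0$ and the other entries of $\hat u$. The last two equalize the variances across blocks. So the update has the form $(t^+\gamma,\Sigma(v^+,T^+,a^+))$.

We check that $(v^+,T^+,a^+)\in\mathcal B$. We have $\Pr(|[X_0-t]|<\tau^2)=O(\tau)$. Conditioning on $X_0$ and using Lemma 5 gives
$$\pi^2-O(\tau)\le v^+\le50,\qquad T^+\le17 .\tag{12}$$
By (6), $2a^+=\operatorname{Var}(\hat w_{b,1}-\hat w_{b,2})\le4\pi^2$.

For the remaining lower bounds, if $Z'$ is an independent copy of $Z$, then
$$\operatorname{Var}Z\ge\mathbb E\{1-\cos(Z-Z')\}=1-|\mathbb Ee^{iZ}|^2.$$
Modulo $2\pi$ we have $2\hat u_r\equiv2U_r$ and $\hat w_{b,1}-\hat w_{b,2}\equiv W_{b,1}-W_{b,2}$. Thus $4T^+\ge1-e^{-4/\tau^2}$ and $2a^+\ge1-e^{-2\tau}$, as required.

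Lemma 5 also gives the new location, uniformly over $\mathcal B$:
$$t^+=t+\mathbb E\{[X_0-t+\pi]\}+O(\tau)=\pi\{2\Phi(t/\tau)-1\}+O(\tau).\tag{13}$$
The last equality holds because $[X_0-t+\pi]=X_0-t+\pi-2\pi\mathbb I(X_0>t)$ when $|X_0|\le1$.

*Part ii.* Start at $t=\tau^{3/2}$, whose squared Mahalanobis distance from the truth is $\tau\le\sigma^2$. By (13), the first iterate is $\sqrt{2\pi\tau}+O(\tau)$, which lies in $[\sqrt\tau,5]$. Every $t$ in this interval is mapped to $\pi+O(\tau)$. Induction and (4) prove the claim about the iterates.

The update maps $[3,4]\times\mathcal B$ into itself. It is continuous by dominated convergence, since ties have probability zero. Brouwer's theorem provides the fixed point.

*Part iii.* At $t=0$, central symmetry gives $t^+=0$. By (4) and (12), each fitted marginal variance is at least $v^+>9$.

*Part iv.* The unweighted map $\mu\mapsto\mu+\mathbb E\hat x$ is smooth, because its second term is a Gaussian convolution of a bounded function. By the symmetries above it preserves the line $\mathbb R\gamma$, on which it acts as $t\mapsto t+\mathbb Eg(X_0-t)$. Differentiating the normal density and using Lemma 5, its derivative at zero is
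$$1-\frac{\mathbb E\{X_0\,g(X_0)\}}{\tau^2}=1-\frac{\mathbb E(X_0^2-\pi|X_0|)+O(\tau^2)}{\tau^2}=\frac{\sqrt{2\pi}}{\tau}+O(1)>\frac2{\sigma^2}.$$
The smoothed model is smooth and positive on the compact torus. Hence, for the fixed model, $\delta^\circ=O(|\mu|)$ uniformly as $\mu\to0$, and the weights are $1+O(|\mu|^2)$. The weighted and unweighted maps therefore have the same Jacobian at zero.

*Larger dimensions.* For $p>p_0$, add independent $N(0,\tau)$ coordinates $X'$ and observe the angles $X_0+X'$. Each adds a separate term $\mathbb E\{[X'-\mu']^2\}/\tau$ to $F$, whose minimizers satisfy $|[\mu']|\le2\sqrt\tau$. In (1), started with $\mu'=0$, these coordinates are unwrapped separately. They keep location zero, have variance $\mathbb E\{[X']^2\}$ after each step, and remain uncorrelated with the others. All four conclusions persist. $\square$

### 5.2 Critical dimension and large samples

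Let $p^*(\sigma)$ be the smallest dimension in which some WN model with marginal variances at most $\sigma^2$ has a minimizer of $F$ other than $\mu_0$.

**Corollary 1.** *As $\sigma\to0$,*
$$\log p^*(\sigma)=\pi^2/(2\sigma^2)+O(\log(1/\sigma)).$$
*Moreover, fix a model from Theorem 2 and take an i.i.d. sample of size $n\to\infty$. With probability tending to one, every minimizer of $\sum_id^2(Y_i;\mu,\Sigma_0)$ is $2C\sigma$-antipodal. The same holds for the location of any fixed sample CEM iterate after the first, when the algorithm is started as in Theorem 2ii.*

*Proof.* The first statement combines Theorems 1ii and 2i.

For the rest we use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Suppose a bounded function of $(Y,\theta)$ is almost surely continuous at each $\theta$ in a compact set. Then its expectation is continuous, and its sample mean converges to it uniformly in probability.

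This applies to $d^2$, $\hat x$ and $\hat x\hat x^\top$. By compactness of the torus, the sample minimizers approach the set of minimizers of $F$. By induction, each sample iterate converges in probability to the corresponding population iterate. $\square$

**Remark 3.** The loss of location is caused by the C-step. On the same data the coordinatewise circular means are consistent, and $\theta_0$ maximizes the full population likelihood. Theorem 2 does not concern the weighted EM estimator of AGS, which keeps the sum over wrapping coefficients.

**Remark 4.** The exponent $281$ has not been optimized, and the dimensions involved are far larger than those in the numerical work of AGS. For the weighted update we prove only local instability. With estimated scatter, we do not exclude further roots outside the family $\Sigma(v,T,a)$, and we do not locate the joint global maximizer of $L$ in the example.

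## Appendix A. Unwrapping a block with a prescribed sum

We prove Lemma 3. Rounding after a common shift is the familiar way of finding nearest points in the lattices $A_n$ and $A_n^*$ (Conway and Sloane, 1982; McKilliam et al., 2008). We need to show that the shift is almost deterministic, uniformly in $\nu$ and in $|k|\le N^4$.

*A formula for $R_k$.* For $w\perp\mathbf 1$, put
$$n_w(\alpha)=\sum_i\frac{w_i-\alpha-[w_i-\alpha]}{2\pi},\qquad\Psi_w(\alpha,k)=\sum_i[w_i-\alpha]^2-\frac{(M\alpha+2\pi k)^2}{M}.$$
If $\mathbf 1^\top z=k$, then
$$|w-2\pi\Pi z|^2=|w-\alpha\mathbf 1-2\pi z|^2-(M\alpha+2\pi k)^2/M.$$
Thus
$$R_k(w)\ge\Psi_w(\alpha,k)\quad\text{for every }\alpha,\tag{14}$$
with equality if some nearest integer vector to $(w-\alpha\mathbf 1)/(2\pi)$ has sum $k$.

The function $n_w$ is nonincreasing and integer valued. At a jump, every integer between its one-sided limits is obtained by breaking ties in the rounding. Hence, if $n_w(\alpha_1)>k>n_w(\alpha_2)$, equality holds in (14) for some $\alpha\in[\alpha_1,\alpha_2]$.

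*Concentration of the shift.* Write $W_b=Z-\bar Z\mathbf 1$ with independent $Z_i\sim N(0,\tau)$, and let $w=W_b-\nu$. Let $I_i(\alpha)$ be the nearest integer to $(Z_i-\nu_i-\alpha)/(2\pi)$, and put $S(\alpha)=\sum_iI_i(\alpha)$. Then $n_w(\alpha)=S(\alpha+\bar Z)$.

Let $\varphi$ be the $N(0,\tau)$ density and $f$ its wrapped version, so that $\varphi([y])\le f(y)\le3\varphi([y])$. We have
$$\lambda(\alpha):=-\frac{d}{d\alpha}\mathbb ES(\alpha)=\sum_if(\nu_i+\alpha+\pi)\ge M\varphi(\pi)\ge N^{13}.$$
Also $|\mathbb ES(\alpha)+M\alpha/(2\pi)|\le M/2$. So $\mathbb ES$ has a unique zero $\beta\in[-\pi,\pi]$, and $\beta=0$ when $\nu=0$ by symmetry.

Since $\kappa\le\tau$, the bounds on $f$ show that $\lambda(\alpha)/\lambda(\beta)$ lies between two positive absolute constants for $|\alpha-\beta|\le\kappa$. Therefore
$$\mathbb ES(\beta-\kappa/2)\ge c\kappa\lambda(\beta),\qquad\mathbb ES(\beta+\kappa/2)\le-c\kappa\lambda(\beta).\tag{15}$$

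Fix $\alpha$. Let $D_i$ be $I_i(\alpha)$ minus its value at $Z_i=0$, and put $y_i=|[\nu_i+\alpha+\pi]|$. For $j\ge1$, the event $|D_i|\ge j$ forces $|Z_i|\ge y_i+2\pi(j-1)$. Summing Gaussian tails gives
$$\mathbb E(D_i^2e^{|D_i|})\le Ce^{-y_i^2/(2\tau)}\le Cf(y_i).$$
By independence and $e^x\le1+x+x^2e^{|x|}$,
$$\mathbb E\exp\{\xi(S(\alpha)-\mathbb ES(\alpha))\}\le\exp\{C\xi^2\lambda(\alpha)\}\qquad(|\xi|\le1).$$
Take $|\xi|$ to be a small constant times $\kappa$. At either point in (15), a deviation larger than $c\kappa\lambda(\beta)/2$ has probability at most $2e^{-c'\kappa^2\lambda(\beta)}\le2e^{-c'N}$. Moreover $\Pr(|\bar Z|>\kappa/2)\le e^{-N}$ and $\kappa\lambda(\beta)\ge N^7$. Outside an event of negligible probability, then,
$$n_w(\beta-\kappa)>N^4+1,\qquad n_w(\beta+\kappa)<-N^4-1.\tag{16}$$

*The three inequalities.* Assume (16). For each $|k|\le N^4$, equality holds in (14) at some $\alpha_k\in[\beta-\kappa,\beta+\kappa]$. Using $\alpha_0$ gives, for every integer $k$,
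$$R_k(w)-R_0(w)\ge\Psi_w(\alpha_0,k)-\Psi_w(\alpha_0,0)=-4\pi\alpha_0k-4\pi^2k^2/M .$$
Using $\alpha_k$ gives $R_k(w)-R_0(w)\le-4\pi\alpha_kk$ for $|k|\le N^4$. These prove a and b.

For c, let $w'=w-h\Pi e_i$. The integers $n_{w'}(\alpha+h/M)$ and $n_w(\alpha)$ differ by at most one. By (16), $R_k(w')=\Psi_{w'}(\alpha+h/M,k)$ for some $\alpha\in[\beta-\kappa,\beta+\kappa]$. Subtracting (14) at this $\alpha$ gives
$$R_k(w')-R_k(w)\le[w_i-\alpha-h]^2-[w_i-\alpha]^2-2h\alpha-\frac{h^2+4\pi hk}{M}.$$
The function $x\mapsto[x]^2$ is $2\pi$-Lipschitz, and $N^4/M\le\kappa$. Replacing $\alpha$ by $\beta$ proves c. $\square$

## References

Agostinelli, C., Greco, L. and Saraceno, G. (2024). Weighted likelihood methods for robust fitting of wrapped models for $p$-torus data. arXiv:2401.04686.

Aveni, A., Bladt, M. and Mukherjee, S. (2024). Uniform consistency of generalized Fréchet means. arXiv:2408.07534.

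Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

Conway, J. H. and Sloane, N. J. A. (1982). Fast quantizing and decoding algorithms for lattice quantizers and codes. *IEEE Transactions on Information Theory* 28, 227–232.

Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Annals of the Institute of Statistical Mathematics* 67, 177–193.

Le, H. (1998). On the consistency of Procrustean mean shapes. *Advances in Applied Probability* 30, 53–63.

Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics*. Wiley.

McKilliam, R. G., Clarkson, I. V. L. and Quinn, B. G. (2008). An algorithm to compute the nearest point in the lattice $A_n^*$. *IEEE Transactions on Information Theory* 54, 4378–4381.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

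Nodehi, A., Golalizadeh, M., Maadooliat, M. and Agostinelli, C. (2021). Estimation of parameters in multivariate wrapped models for data on a $p$-torus. *Computational Statistics* 36, 193–215.

Romanov, E. and Ordentlich, O. (2021). Blind unwrapping of modulo reduced Gaussian vectors: recovering MSBs from LSBs. *IEEE Transactions on Information Theory* 67. arXiv:1901.10396.

Romanov, E. and Ordentlich, O. (2022). Spiked covariance estimation from modulo-reduced measurements. *AISTATS*, PMLR 151. arXiv:2110.01150.

Saraceno, G., Agostinelli, C. and Greco, L. (2021). Robust estimation for multivariate wrapped models. *Metron* 79. arXiv:2010.08444.
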